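# Nearest Neighbor Condensation Is as Hard as Clique in Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A subset $C$ of a labeled training set $T$ is *consistent* if the nearest neighbor rule based on $C$ labels all of $T$ correctly. The $k$-NNC-$(\mathbb Z^d,\ell_p)$ problem asks whether $n$ labeled points in $(\mathbb Z^d,\ell_p)$ have a consistent subset of size at most $k$. Chitnis (2022) gave a conditional lower bound of $n^{\Omega(k^{1-1/d})}$ for instances with $k$ labels. This left room for an exponent sublinear in $k$ in every fixed dimension. We prove the following.

- For every $d\ge 3$ and $1\le p\le\infty$, an $f(k)\cdot n^{o(k)}$ time algorithm for $k$-NNC-$(\mathbb Z^d,\ell_p)$ with just two labels would give such an algorithm for $k$-CLIQUE.
- For rational $1<p<\infty$, consider the infimum of the $\gamma$ for which time $f(k)\cdot n^{\gamma k+O(1)}$ is achievable. Its supremum over all dimensions equals the supremum, over all $h$, of the same quantity for clique detection in $h$-uniform hypergraphs.

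The first result raises the exponent in the lower bound from $k^{1-1/d}$ to $k$, which matches exhaustive search up to a constant factor. The second identifies that factor in the limit of large dimension. Both are proved by unconditional reductions and do not depend on the Exponential Time Hypothesis.

**Keywords:** nearest neighbor condensation, parameterized complexity, fine-grained reductions

## 1. Introduction

**Motivation and Problem Statement:** The nearest neighbor rule stores a labeled training set $T$ and answers a query with the label of the closest stored point. Its memory use and query time grow with the number of stored points. Hart (1968) therefore proposed keeping only a subset $C\subseteq T$ that still classifies every point of $T$ correctly. Finding a smallest such subset is the NEAREST NEIGHBOR CONDENSATION (NNC) problem, also called MINIMUM CONSISTENT SUBSET. It is NP-hard in the plane (Wilfong, 1991), even with two labels (Khodamoradi et al., 2018).

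**Related Work:** Gottlieb et al. (2014) studied the approximability of NNC. We consider exact algorithms, with the size of the subset as the parameter.

> **$k$-NNC-$(\mathbb Z^d,\ell_p)$**
> *Input:* A set $T$ of $n$ labeled points in $\mathbb Z^d$, and an integer $k$.
> *Parameter:* $k$.
> *Question:* Does $T$ have a subset of size at most $k$ that is consistent under the $\ell_p$-distance?

Exhaustive search takes $n^{k+O(1)}$ time. Biniaz et al. (2019) achieved $n^{O(\sqrt k)}$ in the Euclidean plane. Chitnis (2022) proved W[1]-hardness, and showed that the Exponential Time Hypothesis (ETH) excludes time $f(k)\cdot n^{o(k^{1-1/d})}$ for each $d\ge2$. To our knowledge this is the strongest previous bound on the exponent in fixed dimension. His reduction uses $k$ labels and starts from the grid constraint satisfaction problem of Marx and Sidiropoulos (2014). That problem can be solved with exponent $O(k^{1-1/d})$, so the reduction cannot give more. Lower bounds with a linear exponent are known for graph metrics (Banerjee et al., 2018; Ganian et al., 2026).

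Some other geometric problems have lower bounds with a linear exponent in low dimension. Cohen-Addad et al. (2018) used the moment curve to prove them for $k$-median in $\mathbb R^4$, and in $\mathbb R^3$ with penalties. Bringmann et al. (2019) treated covering by orthants in $\mathbb R^4$, and Bai et al. (2026) treated continuous $k$-means in $\mathbb R^3$. Chan et al. (2023) reduced hyperclique detection to discrete $k$-center without loss in the exponent, in dimension $7k$.

A refutation of ETH was announced in October 2026 (OpenAI, 2026). Like Bai et al. (2026), we therefore state explicitly what a faster algorithm would imply. We refer to two assumptions that the announced algorithm is not known to refute.

- $k$-CLIQUE on $N$-vertex graphs has no $g(k)\cdot N^{o(k)}$ time algorithm with $g$ computable. This was originally derived from ETH (Chen et al., 2006); see Bai et al. (2026) for its status.
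- The *Satisfiability Hypothesis* (SH): there is no $\varepsilon>0$ for which 3-SAT with $s$ clauses can be solved in $2^{O(s^{1-\varepsilon})}$ time (Stearns and Hunt, 1990; MIT Hardness Group et al., 2026).

**Our Results:** Our main theorem closes the gap between the exponents $k^{1-1/d}$ and $k$ in every dimension above two.

**Theorem 1** Fix $d\ge3$ and $1\le p\le\infty$, and consider $k$-NNC-$(\mathbb Z^d,\ell_p)$ with two labels.

1. If it can be solved in $f(k)\cdot n^{o(k)}$ time with $f$ computable, then $k$-CLIQUE can be solved in $g(k)\cdot N^{o(k)}$ time with $g$ computable.
2. Under SH, there is no $\varepsilon>0$ for which it can be solved in $2^{O(n^{1-\varepsilon})}$ time or in $2^{k^{O(1)}}\cdot n^{O(k^{1-\varepsilon})}$ time.

Under the first assumption, the Euclidean exponent thus jumps from $O(\sqrt k)$ in the plane to $\Theta(k)$ in three dimensions.

Next we consider the constant in front of $k$. Define the *rate* of a problem as the infimum of the $\gamma\ge 0$ for which it can be solved in $f(k)\cdot n^{\gamma k+O(1)}$ time with $f$ computable. Let $\nu_{d,p}$ be the rate of $k$-NNC-$(\mathbb Z^d,\ell_p)$. Let $\eta_h$ be the rate of detecting a $k$-clique in an $n$-vertex $h$-uniform hypergraph, that is, $k$ vertices all of whose $h$-subsets are edges.

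**Theorem 2** Let $1<p<\infty$ be rational.

1. For every $h\ge2$ and $d\ge 2(h+1)^2$ we have $\nu_{d,p}\ge\eta_h$, even with two labels.
2. For every $d$ there is an $h$ with $\nu_{d,p}\le\eta_h$, and moreover $\nu_{d,p}<1$. This part also holds for $p\in\{1,\infty\}$.

Consequently $\sup_d\nu_{d,p}=\sup_h\eta_h$.

The inequality $\nu_{d,p}<1$ combines our reduction with the hyperclique algorithm of Fischer (2026). So every fixed dimension allows a constant fraction of the exponent to be saved. For rational $1<p<\infty$, this fraction tends to zero as $d$ grows if and only if $\sup_h\eta_h=1$. We do not prove part 1 of Theorem 2 for $p\in\{1,\infty\}$.

**Organization of the paper:** Section 2 gives the three-dimensional reduction and proves Theorem 1. Section 3 reduces hyperclique detection to NNC. Section 4 gives a reduction in the opposite direction and proves Theorem 2.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $\|\cdot\|$ for the $\ell_p$-norm. When there are two labels, we call them red and blue. The points of $C$ are *centers*. We call $C$ *weakly consistent* if every $t\in T$ has some nearest center with the label of $t$, and *strongly consistent* if all its nearest centers have that label. Our results hold under either convention. Running times omit a factor polynomial in the bit length of the coordinates.

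## 2. Lower Bounds for $k$-NNC-$(\mathbb Z^3,\ell_p)$

Both of our hardness proofs start from constraint satisfaction problems (CSPs) with no geometric restriction.

**Definition 1** An *$h$-CSP* $\mathcal I$ has $\kappa\ge h$ variables, a domain of size $N$, and a list $\mathcal F$ of *forbidden patterns*. A pattern prescribes values for $h$ distinct variables. An assignment is *satisfying* if it extends no pattern in $\mathcal F$.

Detecting a $\kappa$-clique in an $h$-uniform hypergraph is a special case. The domain is the vertex set, and for every $h$ variables we forbid each tuple that does not form an edge. This gives $|\mathcal F|\le\kappa^hN^h$.

**Theorem 3** Fix $p\geq 1$ rational or $p=\infty$. Given a 2-CSP $\mathcal I$, one can construct in polynomial time a two-label set $T\subset\mathbb Z^3$ with $|T|\le 9\kappa N+2\kappa+|\mathcal F|$ and coordinates bounded by $(\kappa N)^{O(1)}$, such that:

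- if $T$ has a weakly consistent subset of size at most $9\kappa$, then $\mathcal I$ is satisfiable;
- if $\mathcal I$ is satisfiable, then $T$ has a strongly consistent subset of size $9\kappa$.

We start from the classical fact that points on two skew lines can have a Voronoi diagram of quadratic size (see, e.g., Erickson, 2003). We write the assignment on both lines and check each pattern with one point between them. The checking points are themselves eligible as centers, so we must also show that selecting them does not help.

### 2.1. Construction of the $k$-NNC-$(\mathbb Z^3,\ell_p)$ instance

Set
$$m=2N-2,\quad M=m+1,\quad w=2M,\quad S=6M,\quad L=(2\kappa+1)S,\quad H=8L.$$
Identify the domain with $D=\{0,2,\dots,m\}$. Let $q=p$ if $p<\infty$, and $q=1$ if $p=\infty$. Note that $a^q-b^q\ge1$ for all integers $a>b\ge0$.

#### 2.1.1. Placing two lines:

The following lemma contains everything we need about the norm.

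**Lemma 1** One can compute in $L^{O(1)}$ time points $A(s),B(s),P(x,y,r)\in\mathbb Q^3$ for all $s,x,y,r\in[L]$, with coordinates $O(L)$ and a common denominator $L^{O(1)}$, such that:

1. $\|A(s)-A(s')\|=\|B(s)-B(s')\|=|s-s'|$.
2. $\|A(s)-B(s')\|$ exceeds $L$ and is strictly increasing in each of $s$ and $s'$.
3. Each $P(x,y,r)$ is at distance more than $L$ from every $A(s)$ and $B(s)$.
4. For each $P=P(x,y,r)$ there are reals $\alpha,\beta$ with $r^q-1<\beta-\alpha<r^q$ such that, for all $s\in[L]$,
$$\|P-A(s)\|^q=\alpha+|s-x|^q,\qquad \|P-B(s)\|^q=\beta+|s-y|^q .$$

**Proof** For $p<\infty$, put
$$A(s)=(s,0,H),\qquad B(s)=(0,s,-H),\qquad P=(x,y,z),$$
where $z\in[-L,L]$ is to be chosen. Parts 1–3 are immediate. The identities in part 4 hold with $\alpha=y^p+(H-z)^p$ and $\beta=x^p+(H+z)^p$. Thus
$$\beta-\alpha=x^p-y^p+F(z),\qquad F(z)=(H+z)^p-(H-z)^p .$$
The function $F$ is odd and continuous, and $F(L)\ge(2L)^p\ge2L^p$. Hence $\beta-\alpha=r^p-\frac12$ for some $z\in[-L,L]$.

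On this interval $|F'|\le2p(9L)^{p-1}$. Let $Q=16\lceil p\rceil(9L)^{\lceil p\rceil}$. Some multiple of $1/Q$ in the interval brings $\beta-\alpha$ within $\frac18$ of $r^p-\frac12$. Evaluating $\beta-\alpha-r^p$ to precision $\frac1{16}$ at all these multiples, we find a $z$ with
$$\left|\beta-\alpha-r^p+\tfrac12\right|\le\tfrac14. \tag{1}$$

For $p=\infty$, let $z=(r-\frac12+x-y)/2$, so that $|z|\le L$, and put
$$A(s)=(H+s,H-s,0),\quad B(s)=(-H-s,0,-H+s),\quad P=(z,z-2x,z+2y).$$
Part 1 is immediate, and $\|A(s)-B(s')\|=2H+s+s'$ gives part 2. In each of $P-A(s)$ and $P-B(s)$, the two coordinates involving $H$ have absolute value at least $6L$, and the remaining one at most $3L$. This gives part 3, and also
$$\|P-A(s)\|=H-z+x+|s-x|,\qquad \|P-B(s)\|=H+z+y+|s-y|.$$
Therefore $\beta-\alpha=2z+y-x=r-\frac12$. ■

We refer to $A(s)$ and $B(s)$ as *position* $s$ on line $A$ and line $B$, respectively.

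#### 2.1.2. Adding gadgets:

A *gadget at $g$* consists of three *blocks* of positions: the red block $g-M+D$, the blue block $g+D$, and the red block $g+M+D$. We place gadgets at $S,2S,\dots,2\kappa S$ on line $A$ and at $S,2S,\dots,\kappa S$ on line $B$. This gives $9\kappa$ blocks of $N$ points each, with the following properties.

- **(G1)** Blue positions are even and red positions are odd.
- **(G2)** Each block has length $m<M$. Two distinct blocks on a line are more than $M$ apart if they have the same color or belong to different gadgets.

For each variable $i\in[\kappa]$ define
$$\lambda_i=(2i-1)S+M,\qquad \lambda_i'=2iS-M=\lambda_i+2w,\qquad \mu_i=iS .$$
Then $\lambda_i+D$ and $\lambda'_i+D$ are red blocks on $A$ with no block between them, and $\mu_i+D$ is a blue block on $B$. These three blocks will store the value of variable $i$.

#### 2.1.3. Adding probes:

We add the following points, called *probes*. All of them are red.

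- For each $i\in[\kappa]$, add the *link probes* $P(\lambda_i,\mu_i,1)$ and $P(\lambda'_i+m,\mu_i+m,1)$.
- For each pattern that gives value $a$ to variable $i$ and value $b$ to variable $j>i$, add the *pattern probe* $P(\lambda_i+a+w,\ \mu_j+b,\ w)$.

This completes $T$. Multiplying by the common denominator moves it into $\mathbb Z^3$ without affecting consistency. We argue with the unscaled points.

**Observation 1** Suppose that both lines contain centers and no probe is a center. Let $\delta_A$ be the distance from position $x$ on $A$ to the nearest center on $A$. Let $\delta_B$ be the distance from position $y$ on $B$ to the nearest center on $B$. By Lemma 1(4):

- if $\delta_A^q-\delta_B^q\le r^q-1$, then $P(x,y,r)$ has the same nearest centers as $A(x)$;
- if $\delta_A^q-\delta_B^q\ge r^q$, then $P(x,y,r)$ has the same nearest centers as $B(y)$.

### 2.2. $T$ has a consistent subset of size at most $9\kappa$ $\Rightarrow$ $\mathcal I$ is satisfiable

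Let $C$ be weakly consistent with $|C|\le9\kappa$.

**Lemma 2** Suppose that a line contains a center. Then:

1. for every point of $T$ on that line, all its nearest centers lie on the line and have its color;
2. every block on that line contains a center.

**Proof** Distances within the line are below $L$, and distances from the line to other points of $T$ exceed $L$. So the nearest centers lie on the line. By (G1), no integer position is equidistant from a red and a blue center. Weak consistency now gives part 1.

Consider the gadget at $g$, and let $c$ be a nearest center of position $g$. It is blue. If $c\notin g+D$, then one of the red positions $g-1$ and $g+M$ lies between $g$ and $c$. By the triangle inequality, $c$ is also a nearest center of that position, contradicting part 1. Hence $c\in g+D$.

Both $g-1$ and $g+M$ are within distance $M$ of $c$, so each has a red center within distance $M$. By (G2), that center lies in its own block. ■

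**Lemma 3** $C$ contains exactly one point of each block and no probe. For each point of a block, the unique nearest center is the center in that block.

**Proof** Some center is blue, and all probes are red, so some line contains a center. Say it is $B$; the other case is symmetric. By Lemma 2, the center on $B$ with the smallest position lies in the first block, and so it is red.

Suppose that $A$ contains no center. By Lemma 1(2), every nearest center of a point on $A$ is either this red center or a probe. The blue points on $A$ are then misclassified, a contradiction.

So both lines contain centers, and Lemma 2 puts a center in each of the $9\kappa$ blocks. This exhausts $C$. The last assertion follows from Lemma 2(1) and (G2). ■

Write $\lambda_i+u_i$, $\lambda'_i+u'_i$ and $\mu_i+v_i$ for the centers in the three blocks of variable $i$, where $u_i,u_i',v_i\in D$.

**Lemma 4** The assignment $(v_1,\dots,v_\kappa)$ satisfies $\mathcal I$.

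**Proof** We first show that
$$u_i\le v_i\le u'_i\qquad\text{for all } i. \tag{2}$$
By Lemma 3, the first link probe of $i$ has $\delta_A=u_i$ and $\delta_B=v_i$. If $u_i>v_i$, then $\delta_A^q-\delta_B^q\ge1$. By Observation 1, the only nearest center of this red probe would be the blue center $\mu_i+v_i$. Hence $u_i\le v_i$. The second link probe has $\delta_A=m-u_i'$ and $\delta_B=m-v_i$, and the same argument gives $v_i\le u'_i$.

Now suppose that the values $v_i,v_j$ form a forbidden pattern, with $i<j$. Its probe has $x=\lambda_i+v_i+w$ and $y=\mu_j+v_j$. By Eqn. 2,
$$\lambda_i+u_i\le x-w,\qquad \lambda'_i+u'_i\ge x+w .$$
These two centers are consecutive on $A$, so $\delta_A\ge w$. Position $y$ is itself a blue center, so $\delta_B=0$. By Observation 1, this blue center is the only nearest center of the probe, a contradiction. ■

### 2.3. $\mathcal I$ is satisfiable $\Rightarrow$ $T$ has a consistent subset of size $9\kappa$

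Let $(v_1,\dots,v_\kappa)\in D^\kappa$ be satisfying. For $e\in D$, *selecting the gadget at $g$ with offset $e$* means choosing the positions
$$g-M+(m-e),\qquad g+e,\qquad g+M+(m-e).$$
For each $i$, select the gadget at $iS$ on $B$ with offset $v_i$. Select the gadgets at $(2i-1)S$ and $2iS$ on $A$ with offset $m-v_i$. The resulting set $C$ has $9\kappa$ points. It contains $\lambda_i+v_i$ and $\lambda'_i+v_i$ on $A$, and $\mu_i+v_i$ on $B$.

**Lemma 5** $C$ is strongly consistent.

**Proof** In the gadget at $g$, the midpoints between consecutive centers are $g-\frac12$ and $g+m+\frac12$. These separate the three blocks. Together with (G2) and Lemma 1(2), this shows that the unique nearest center of each block point lies in its own block.

For a link probe we have $\delta_A=\delta_B$, and $A(x)$ lies in a red block. By Observation 1, the nearest center of the probe is red.

Finally, consider a pattern probe $P(\lambda_i+a+w,\mu_j+b,w)$. Since $|a-v_i|<w$, its position $x$ lies between the consecutive red centers $\lambda_i+v_i$ and $\lambda_i+v_i+2w$. Therefore
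$$\delta_A=w-|a-v_i|,\qquad\delta_B=|b-v_j|.$$
As $(a,b)\ne(v_i,v_j)$, either $\delta_A\le w-1$, or $\delta_A=w$ and $\delta_B\ge1$. In both cases $\delta_A^q-\delta_B^q\le w^q-1$. By Observation 1, all nearest centers of the probe are red. ■

Lemmas 4 and 5 prove Theorem 3.

### 2.4. Proof of Theorem 1

**Proof** Appending zero coordinates preserves distances, so we may take $d=3$. We assume that $p$ is rational or infinite; Remark 1 covers the remaining values.

For part 1, apply Theorem 3 to $\kappa$-CLIQUE. We obtain $k=9\kappa$ and $n=O(\kappa^2N^2)$. An algorithm with running time $f(k)\cdot n^{o(k)}$ then solves $\kappa$-CLIQUE in $g(\kappa)\cdot N^{o(\kappa)}$ time.

For part 2, we may assume $\varepsilon<1$. Take a 3-SAT formula with $s$ clauses. After the standard linear-size transformation, each variable occurs a bounded number of times. Repeat literals so that each clause has exactly three. Create one CSP variable per clause, whose value selects one of its literals, and forbid selecting two complementary literals. This equivalent 2-CSP has $N=3$ and $O(s)$ variables and patterns. Theorem 3 gives $n=O(s)$, so a $2^{O(n^{1-\varepsilon})}$ time algorithm contradicts SH.

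Now suppose there is a $2^{O(k^c)}\cdot n^{O(k^{1-\varepsilon})}$ time algorithm with $c\ge1$. Split the variables of this CSP into $\kappa=\lceil s^{1/(2c)}\rceil$ groups of equal size, adding dummy variables if necessary. Treat each group as a single variable. Forbid a pair of values for two groups if together they extend an original pattern. Theorem 3 gives $k=9\kappa$ and $n=2^{O(s/\kappa)}$. The formula is decided in time
$$2^{O(\sqrt s+s\kappa^{-\varepsilon})}=2^{O(s^{1-\varepsilon/(2c)})},$$
again contradicting SH. ■

**Remark 1** Let $p$ be irrational. The construction uses the value of $p$ only to achieve Eqn. 1. The quantity $\beta-\alpha-r^p$ is a signed sum of five powers with bases in $[1,9L]$, so its derivative with respect to the exponent is $L^{O(1)}$ on $[1,\lceil p\rceil]$. Hence there is an integer constant $c$ such that running the construction with any $\tilde p\in[1,\lceil p\rceil]$ within $L^{-c}$ of $p$ still yields Lemma 1 for $p$.

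We try all multiples $\tilde p$ of $L^{-c}$ in this interval. For each one, we use the assumed NNC algorithm to fix the CSP variables one at a time, and we accept only after verifying the resulting assignment. Fixing variables adds at most $\kappa N^2$ patterns. A wrong $\tilde p$ cannot cause a false acceptance, and a correct one finds a satisfying assignment if one exists. The number of calls is $(\kappa N)^{O(1)}$, so both parts of Theorem 1 follow as before.

## 3. Lower Bounds on the Rate of $k$-NNC-$(\mathbb Z^d,\ell_p)$

Theorem 3 spends nine centers on each variable. To lose nothing in the exponent, we now let each center store $h$ variables, as Chan et al. (2023) do for $k$-center. Polynomial interpolation along the moment curve keeps the dimension independent of $k$.

**Theorem 4** Fix $h\ge2$ and a rational $1<p<\infty$. Given an $h$-CSP $\mathcal I$ with $hk$ variables, where $k\ge2$, one can construct in polynomial time a two-label set $T\subset\mathbb Z^{2(h+1)^2}$ with $|T|\le kN^h+2k+|\mathcal F|$ and coordinates bounded by $(kN)^{O(1)}$, such that:

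- if $T$ has a weakly consistent subset of size at most $k$, then $\mathcal I$ is satisfiable;
- if $\mathcal I$ is satisfiable, then $T$ has a strongly consistent subset of size $k$.

In this section, *small* means bounded by $(kN)^{O(1)}$ in absolute value.

### 3.1. Construction of the instance

Let the domain be $[N]$, and split the variables into $k$ groups of size $h$. A *candidate* is a pair $c=(i,\mathbf u)\in[k]\times[N]^h$, representing an assignment to group $i$. It is red if $i<k$ and blue if $i=k$.

#### 3.1.1. Features and costs:

Let $\Delta=2(h+1)^2-1=(2h+1)+2h^2+2h$. Define $\phi(c)\in\mathbb Z^\Delta$ as follows.

- For a red candidate, list $i^e$ for $0\le e\le2h$, then $i^eu_l$ and $i^eu_l^2$ for $0\le e<h$ and $l\in[h]$, then $2h$ zeros.
- For a blue candidate, list $\Delta-2h$ zeros, then $u_l$ and $u_l^2$ for $l\in[h]$.

Distinct candidates have distinct vectors.

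**Lemma 6** Let $I\subseteq[k-1]$ with $1\le|I|\le h$. For $i\in I\cup\{k\}$, let $E_i(\mathbf u)$ be a linear combination of $1,u_1,\dots,u_h,u_1^2,\dots,u_h^2$ with small integer coefficients. One can compute $\psi\in\mathbb Z^\Delta$ with small entries, and integers $K\ge1$ and $K_0$, such that
$$\operatorname{cost}(i,\mathbf u):=\langle\psi,\phi(i,\mathbf u)\rangle/K+K_0$$
equals $E_i(\mathbf u)$ for $i\in I\cup\{k\}$ and is at least $1$ for all other $i$.

**Proof** Let $L_i(x)$, for $i\in I$, be the Lagrange basis polynomials with node set $I$. They have degree less than $h$. Multiplication by $K=\prod_{i,i'\in I,\ i<i'}(i'-i)$ clears their denominators. Put
$$\Phi(x,\mathbf u)=\sum_{i\in I}L_i(x)E_i(\mathbf u)+\Lambda\prod_{i\in I}(x-i)^2 .$$
The sum is small on $[k]\times[N]^h$. So a small integer $\Lambda$ ensures $\Phi\ge1$ whenever $x\in[k-1]\setminus I$. Let $K_0$ be the constant term of $E_k$. Let $\psi$ consist of the coefficients of $K(\Phi-K_0)$, followed by those of $K(E_k-K_0)$. ■

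We apply Lemma 6 to obtain one vector $\psi$ for each of the following *tests*.

- The *group test* for $i<k$ has $I=\{i\}$, $E_i=-1$ and $E_k=0$.
- In the *pattern test* for $\pi\in\mathcal F$, the set $I$ consists of the red groups that contain a variable of $\pi$. If there are none, take $I=\{1\}$. Let $\operatorname{err}_i(\mathbf u)$ be the sum of $(u_l-a)^2$ over all $l$ such that $\pi$ gives a value $a$ to the $l$-th variable of group $i$. Put $E_i=1-2\operatorname{err}_i$ for $i\in I$, and $E_k=2\operatorname{err}_k$.

#### 3.1.2. Placing the points:

Let $\epsilon=1/Q$ for an integer $Q$ fixed below. The notation $O^*(\cdot)$ hides small factors that do not depend on $Q$. Write $\mathbf 1$ for the all-ones vector and $\mathbf e_1$ for the first unit vector of $\mathbb R^\Delta$. We place three kinds of points in $\mathbb R\times\mathbb R^\Delta$.

- A candidate $c$ is placed at $(\pm\zeta_c,\ \mathbf 1+\epsilon\phi(c))$, with sign $+$ if it is red and $-$ if it is blue. Here $\zeta_c$ is a multiple of $\epsilon^3$ within $\epsilon^3$ of the positive solution $\zeta$ of
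$$\zeta^p+\sum_{j=1}^{\Delta}(1+\epsilon\phi(c)_j)^p=2^p+\Delta. \tag{3}$$
For large $Q$ this solution exists, and $\zeta_c=2+O^*(\epsilon)$.
- Each test gives a red *probe* at $(0,-\epsilon\psi)$.
- For $j\in[k]$, the *guard* $g_j=((-1)^j/10,\ j\mathbf e_1)$ is blue if $j$ is odd and red if $j$ is even.

The probes form *layer* $0$, and $g_j$ alone forms layer $j$. Thus the layers alternate in color.

**Lemma 7** For a sufficiently large $Q=(kN)^{O(1)}$, the following hold.

1. If $\operatorname{cost}(c)<\operatorname{cost}(c')$ in a test, then its probe is strictly closer to $c$ than to $c'$.
2. Every candidate and every guard is strictly closer to all candidates of its own color than to any candidate of the other color.
3. The distance between points of layers $j$ and $j'$ is within $\frac14$ of $|j-j'|$. Every point of a layer is at distance at least $\frac74$ from every candidate.

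**Proof** For $|a|+|b|\le\frac12$, Taylor's theorem gives
$$(1+a+b)^p=(1+a)^p+(1+b)^p-1+p(p-1)ab+O\big((|a|+|b|)^3\big).$$
Apply this with $a=\epsilon\phi(c)_j$ and $b=\epsilon\psi_j$, sum over $j$, and use Eqn. 3. For the probe $t$ with vector $\psi$, we obtain
$$\|t-c\|^p=\tau_t+p(p-1)\epsilon^2\langle\psi,\phi(c)\rangle+O^*(\epsilon^3),$$
where $\tau_t$ does not depend on $c$. The inner products are integers and $p(p-1)>0$, so part 1 follows.

Red candidates are within $O^*(\epsilon)$ of $(2,\mathbf 1)$, and blue ones are within $O^*(\epsilon)$ of $(-2,\mathbf 1)$. This proves part 2 for candidates. For a guard, the $p$-th powers of its distances to these two points differ by $2.1^p-1.9^p\ge\frac15$, in favor of its own color. Replacing the two points by candidates changes this difference by $O^*(\epsilon)$.

Each point of layer $j$ is within $\frac1{10}$ of $(0,j\mathbf e_1)$, and each candidate has first coordinate $\pm2+O^*(\epsilon)$. This gives part 3. ■

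Fix such a $Q$. Scaling by $10Q^3$ makes all coordinates small integers.

### 3.2. $T$ has a consistent subset of size at most $k$ $\Rightarrow$ $\mathcal I$ is satisfiable

Let $C$ be weakly consistent with $|C|\le k$. Suppose that some layer contains a center. There are $k+1$ layers, so some layer without a center is adjacent to a layer with one. A point of the former has a center within distance $\frac54$. By Lemma 7(3), all its nearest centers lie in adjacent layers, and these have the opposite color. This is a contradiction, so $C$ contains only candidates.

Some center is blue. If a group $i<k$ had no center, then in its group test all red centers would cost at least $1$ and all blue centers would cost $0$. By Lemma 7(1), the probe would be misclassified. Hence $C$ has exactly one candidate from each group, and these define an assignment.

If this assignment extended a pattern $\pi$, then in the test for $\pi$ the blue center would cost $0$ and every red center at least $1$. That probe would be misclassified too. So the assignment is satisfying.

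### 3.3. $\mathcal I$ is satisfiable $\Rightarrow$ $T$ has a consistent subset of size $k$

Let $C$ consist of the $k$ candidates given by a satisfying assignment. Lemma 7(2) shows that candidates and guards are classified correctly. By Lemma 7(1), it remains to find in each test a red center that costs less than the single blue center.

In the group test for $i$, the center of group $i$ costs $-1$ and the blue center costs $0$. In a pattern test, the center of some group $i$ has $\operatorname{err}_i\ge1$. If $i<k$, then this red center costs at most $-1$ and the blue center costs at least $0$. If $i=k$, then the blue center costs at least $2$ and the center of any group in $I$ costs at most $1$.

Thus $C$ is strongly consistent, which completes the proof of Theorem 4. ■

## 4. Upper Bounds on the Rate of $k$-NNC-$(\mathbb Z^d,\ell_p)$

We use the following result only for the inequality $\nu_{d,p}<1$. Alman et al. (2026) and Chan et al. (2026) also beat exhaustive search for hypercliques.

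**Theorem 5** (Fischer, 2026, Theorem 1.1) For every $h\ge2$ there is an $\varepsilon_h>0$ such that, for every constant $r>h$, an $r$-clique in an $N$-vertex $h$-uniform hypergraph can be detected in $O(N^{(1-\varepsilon_h)r})$ time.

### 4.1. Reduction to hyperclique detection

We combine two known techniques. One is the degree reduction in the algebraic proof of the Sauer–Shelah lemma (Smolensky, 1997). The other is to group variables and guess partial sums, as in Williams (2005).

**Theorem 6** Fix $d$, and fix $p\ge1$ rational or $p=\infty$. There is an $h\ge2$ with the following property. Suppose that, for constants $r>h$ and $\xi\ge h$, an $r$-clique in an $N$-vertex $h$-uniform hypergraph can be detected in $O(N^\xi)$ time. Then $k$-NNC-$(\mathbb Z^d,\ell_p)$, with any number of labels, can be solved in $f(k)\cdot n^{\xi k/r+O(1)}$ time with $f$ computable.

**Proof** The relation $\|x-a\|<\|x-a'\|$ is a fixed semialgebraic subset of $\mathbb R^{3d}$. By the Tarski–Seidenberg theorem, it is determined by the signs of a fixed list of integer polynomials. In particular, it can be tested in polynomial time.

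Any $s$ polynomials of bounded degree on $\mathbb R^d$ have $O(s^d)$ sign patterns (Matoušek, 2002, Theorem 6.2.1). Hence there is a constant $b$ such that any $b$ distance comparisons, with their points $a,a'$ fixed, have fewer than $2^b$ joint outcomes as $x$ varies. Set $h=2b$.

We may assume that $k\ge r$, since otherwise exhaustive search takes polynomial time. We may also assume that there are at most $k$ labels. We seek a tuple $(c_1,\dots,c_k)\in T^k$, with repetitions allowed. For an ordered pair $e=(i,j)$ of distinct indices, let $z_e(t)=1$ if $\|t-c_i\|<\|t-c_j\|$, and $z_e(t)=0$ otherwise.

*Step 1: guessing a type.* A *type* specifies a label for each index $i\in[k]$, and a vector $\sigma^J\in\{0,1\}^J$ for each set $J$ of $b$ ordered pairs. A tuple *has* this type if its labels are as specified and, for every $J$, no $t\in T$ satisfies $(z_e(t))_{e\in J}=\sigma^J$. By the choice of $b$, every tuple has at least one type. The number of types is bounded by a computable function of $k$, and we try them all.

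*Step 2: counting errors.* Fix a type. For each label $\lambda$, the indicator that a point $t$ with label $\lambda$ is misclassified is a Boolean function of the $z_e(t)$, under either convention for ties. Write it as a multilinear polynomial with integer coefficients. For every tuple of the chosen type, every $J$ and every $t\in T$,
$$\prod_{e\in J}\big(z_e(t)-1+\sigma^J_e\big)=0 .$$
This identity expresses $\prod_{e\in J}z_e$ as an integer combination of its proper submonomials. Repeated substitution turns the indicator into a polynomial $G_\lambda$ of degree less than $b$. The polynomial depends only on $\lambda$ and the type, so its coefficients are bounded by a computable function of $k$.

For tuples of the chosen type, the number of misclassified points is
$$\sum_{t\in T}G_{\operatorname{label}(t)}(z(t)). \tag{4}$$
Each monomial in this sum involves at most $h$ of the indices $1,\dots,k$.

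*Step 3: grouping.* Split $[k]$ into $r$ nonempty groups of size at most $\lceil k/r\rceil$. Assign each monomial to an $h$-set $I\subseteq[r]$ of groups that contains all its indices. Eqn. 4 becomes $\sum_IW_I$, where the integer $W_I$ depends only on the centers in the groups of $I$. Also $|W_I|\le f_1(k)\cdot n$ for a computable $f_1$. Try all integer vectors $(w_I)$ in this range with $\sum_Iw_I=0$. There are at most $(2f_1(k)n+1)^{\binom rh}$ of them, and $\binom rh$ is a constant.

For each guess, build an $r$-partite $h$-uniform hypergraph. A vertex in part $a$ assigns points of $T$ to the indices of group $a$. Vertices chosen one from each part in $I$ form an edge if two conditions hold:

- they satisfy every requirement of the type that involves only their indices;
- they give $W_I=w_I$.

Every requirement of the type involves at most $h$ indices, so it is checked by some $I$. Thus the $r$-cliques are exactly the tuples of the chosen type with $W_I=w_I$ for all $I$. By Eqn. 4, such a tuple is consistent. Conversely, a consistent tuple gives an $r$-clique when we guess one of its types and its own values $W_I$.

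Each hypergraph has $N\le rn^{\lceil k/r\rceil}$ vertices and can be built in $f_2(k)\cdot N^hn^{O(1)}$ time with $f_2$ computable. Since $\xi\ge h$, the stated running time follows. ■

### 4.2. Proof of Theorem 2

**Proof** For part 1, write the detection of a $\kappa$-clique in an $N$-vertex $h$-uniform hypergraph as an $h$-CSP. Add unconstrained variables until there are $hk$ of them, where $k=\max\{2,\lceil\kappa/h\rceil\}$. Theorem 4 gives an equivalent two-label instance with $n\le k^{O(1)}N^h$ points in dimension $2(h+1)^2$, which we pad to dimension $d$. A running time of $f(k)\cdot n^{\gamma k+O(1)}$ for NNC becomes $g(\kappa)\cdot N^{\gamma\kappa+O(1)}$ for the clique problem. Hence $\eta_h\le\nu_{d,p}$.

For part 2, take $h$ from Theorem 6 and let $\gamma>\eta_h$. For a sufficiently large constant $r>h$, we have $\gamma r\ge h$, and $r$-cliques can be detected in $O(N^{\gamma r})$ time. Theorem 6 gives $\nu_{d,p}\le\gamma$, and therefore $\nu_{d,p}\le\eta_h$. Finally, Theorems 5 and 6 with $r=h+1$ give
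$$\nu_{d,p}\le\max\left\{1-\varepsilon_h,\ \frac h{h+1}\right\}<1 .$$
Parts 1 and 2 together give the equality of the two suprema. ■
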